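# Sharp Thresholds for Exact Recovery by Neighborhood Smoothing in Directed Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask where community recovery by neighborhood smoothing stops working. The procedure, known as KMP, averages the adjacency rows of empirically similar vertices and clusters the averages by $K$-means. Its existing guarantee requires expected degrees of order $n^{3/4}(\log n)^{1/4}$ and has no converse.

We prove a product formula for the composition of every neighborhood and deduce two thresholds. For a fixed asymmetric block matrix, the transition occurs at degrees of order $\sqrt{n\log n}$. It is governed by a variational criterion that also covers polynomially many landmarks. For almost every block matrix, degree $\sqrt{n\log n}$ suffices with constant one, however close the rows are. For two weakly separated communities with edge probabilities $p(1\pm\delta)$ and bandwidth $h$, the threshold is
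$$\sqrt n\,p\,\delta^2\log n\,\log(1/h)=\sqrt{2/\pi}.$$
Just above it, every label is recovered although every neighborhood is asymptotically half wrong.

*Key words and phrases:* common neighbors; directed networks; exact recovery; large deviations; neighborhood smoothing; sharp threshold.

## 1. Introduction

Neighborhood smoothing estimates the connection probabilities of a vertex by averaging over vertices that resemble it (Zhang, Levina and Zhu, 2017). Two vertices are judged similar when every third vertex, called a witness, shares about equally many neighbors with each of them. Aalipur and Qin (2026) adapted this rule to directed stochastic block models (SBMs) and followed it by $K$-means. They proved exact recovery when the scaled separation of the block profiles exceeds a constant multiple of $(\log n/n)^{1/4}$. They left open an explicit guarantee for their landmark version, which uses only a sample of the witnesses.

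A sufficient condition does not say what limits the method. We ask when KMP itself passes from success to failure, and whether its neighborhoods must be accurate for its labels to be correct.

Two lines of work are closest to this question. The first gives upper bounds for neighborhood smoothing. Besides the papers above, Eldridge, Belkin and Wang (2016) used it to cluster dense graphons. Aalipur and Kilby (2026) showed that leave-one-out neighborhoods stay within blocks in dense, separated models. These analyses work where the empirical dissimilarities are uniformly close to their population values.

The second line concerns common-neighbor counts. Sarkar, Chakrabarti and Bickel (2015) showed that such counts identify vertices of the same block when degrees grow faster than $\sqrt{n\log n}$, so that scale is already known as a sufficient condition for concentration. Rodionov and Zhukovskii (2023) and Isaev et al. (2021) obtained the limit law of the largest count in a homogeneous random graph. We need different information, namely the far lower tail of a maximum of differences of counts, uniformly over vertices.

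To our knowledge, no sharp recovery threshold has been proved for neighborhood smoothing. Our contributions are the following.

(i) We determine, to polynomial relative accuracy, how many members of each community lie within a given dissimilarity of each vertex.

(ii) For a fixed block matrix, we lower the sufficient degree from order $n^{3/4}(\log n)^{1/4}$ to $\sqrt{n\log n}$. At that scale we give a criterion with a converse, with or without landmarks.

(iii) For two weakly separated communities, we find the threshold with its exact constant. It lies in a range where every estimated profile is inconsistent.

Sections 2 and 3 describe the model and the procedure. Section 4 states the results, and Section 5 lists what remains open. All proofs are in the Supplementary Material.

## 2. Framework

The labels $Z_1,\dots,Z_n\in[K]$ are independent with distribution $\boldsymbol\rho$, and $V_a=\{i:Z_i=a\}$. Given the labels, the entries $A_{ij}$, $i\ne j$, are independent Bernoulli variables with means
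$$P_{ij}=\gamma B_{Z_iZ_j},$$
where $\gamma=\gamma_n\in(0,1]$ and $\mathbf B$ need not be symmetric. We set $A_{ii}=0$ and define $P_{ii}$ by the displayed formula. The remaining notation is as follows.

| Symbol | Meaning |
|---|---|
| $\mathbf G=\mathbf A\mathbf A^\top$ | numbers of common out-neighbors |
| $\mathbf M=\mathbf B\operatorname{diag}(\boldsymbol\rho)\mathbf B^\top$ | Gram matrix of the block profiles |
| $\lambda=n\gamma^2$ | order of the off-diagonal entries of $\mathbf G$ |
| $\mu_{ab}=\lambda M_{ab}$ | their approximate mean for communities $a,b$ |
| $d^*_{\mathbf P}$ | least distance between rows of $\mathbf P$ from different communities |
| $n_{\min}$ | size of the smallest community |

We write w.h.p. for "with probability tending to one".

## 3. Methodology

Let $\mathcal A\subseteq[n]$ be a uniformly random set of witnesses of prescribed size, independent of the labels and edges. The exact procedure has $\mathcal A=[n]$, and smaller sets give the landmark procedure. Omitting an immaterial factor $1/n$, put
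$$d(i,j)=\max_{k\in\mathcal A\setminus\{i,j\}}|G_{ik}-G_{jk}|.$$
Let $q_i$ be the $\lceil h(n-1)\rceil$-th smallest of the values $d(i,j)$, $j\ne i$. Keeping all ties, define
$$N_i=\{j\ne i:d(i,j)\le q_i\},\qquad \widetilde{\mathbf P}_{i\cdot}=\frac1{|N_i|}\sum_{j\in N_i}\mathbf A_{j\cdot}.$$
The *purity* of $N_i$ is $|N_i\cap V_{Z_i}|/|N_i|$.

KMP returns a global minimizer of the $K$-means objective for the rows of $\widetilde{\mathbf P}$. This is the procedure of Aalipur and Qin, without modification. We say that it *succeeds* if w.h.p. every minimizer induces the true partition, and *fails* if w.h.p. none does.

## 4. Theoretical Properties

We first describe the neighborhoods, then treat sparse networks and weak separation in turn. When the neighborhoods are nearly pure, the following deterministic result handles the clustering step.

**Lemma 1** (Aalipur and Qin, 2026, Lemma 1). *If $\|\widetilde{\mathbf P}-\mathbf P\|_{2\to\infty}<(d^*_{\mathbf P}/8)\sqrt{n_{\min}/n}$, then every global $K$-means minimizer induces the true partition.*

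Here $\|\cdot\|_{2\to\infty}$ is the largest Euclidean norm of a row. The next assumption is in force throughout.

**Assumption 1.** The number $K\ge2$ and the positive vector $\boldsymbol\rho$ are fixed. The entries of $\mathbf B$ lie in $[b_0,1]$ for a fixed $b_0>0$. For fixed $\alpha\in(0,1]$ and $\beta\in(0,1/2]$,
$$|\mathcal A|=n^{\alpha+o(1)},\qquad h=n^{-\beta+o(1)},\qquad h\ge n^{-1/2}.$$

The *standard tuning*, $\mathcal A=[n]$ and $h=C_h\sqrt{\log n/n}$, has $\alpha=1$ and $\beta=1/2$.

### 4.1 Composition of the neighborhoods

For a vertex $i$, a community $b$ and a radius $t$, let
$$X_{ib}(t)=\#\{j\in V_b\setminus\{i\}:d(i,j)\le t\}.$$
A witness $k\notin\{i,j\}$ *rejects* $j$ if $|G_{ik}-G_{jk}|>t$. Holding $G_{ik}$ fixed, replace $G_{jk}$ by an independent Poisson variable and define
$$\kappa_k=\mathbb P\{|G_{ik}-\operatorname{Poi}(\mu_{bZ_k})|>t\mid G_{ik}\},\qquad \kappa=\sum_k\kappa_k,\qquad \Pi=\prod_k(1-\kappa_k).$$
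We set $\kappa_k=0$ for $k\notin\mathcal A\setminus\{i\}$.

**Theorem 1** (Product formula). *Fix $c_0,\epsilon_0>0$ and an integer $r$. Suppose that $\lambda\ge c_0\log n$ and $\gamma\le n^{-c_0}$. There is $\epsilon>0$ such that w.h.p., simultaneously for all $i$, $b$ and $t\in[0,n]$:*

*(a) if $\kappa\ge5\log n$, then $X_{ib}(t)=0$;*

*(b) if at most $r$ of the $\kappa_k$ exceed $n^{-\epsilon_0}$, then*
$$X_{ib}(t)=n\rho_b\,\Pi\,\{1+O(n^{-\epsilon})\}+O(n^{1/5}).$$

The formula holds even at the most atypical vertices. This matters because those vertices decide exact recovery.

### 4.2 The sparsity threshold

**Assumption 2.** The matrix $\mathbf B$ is fixed. For all $a\ne b$, some $g$ that maximizes $M_{ag}$ satisfies $M_{ag}\ne M_{bg}$.

This holds for Lebesgue-almost every $\mathbf B$. It also holds for every $\mathbf B$ with distinct rows if $K=2$ or if $\mathbf M$ has constant diagonal, because distinct rows give $2M_{ab}<M_{aa}+M_{bb}$.

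Suppose that $n\gamma^2/\log n\to c\in(0,\infty)$. Put
$$m_{ab}=cM_{ab},\qquad I_m(x)=x\log(x/m)-x+m\quad(x\ge0),\qquad I_{ab}=I_{m_{ab}}.$$
In units of $\log n$, the typical dissimilarity between communities $a$ and $b$ will be
$$\tau_{ab}=\max\{|x-y|:\ I_{ag}(x)+I_{bg}(y)\le\alpha\text{ for some }g\}.$$

A few vertices have witnesses with which they share unusually many or few out-neighbors. A *pattern* for community $a$ is a finite, possibly empty, list $\chi=((g_l,x_l))_l$ such that
$$I_{ag_l}(x_l)\ge\alpha\ \text{ for all } l,\qquad \operatorname{cost}(\chi):=\sum_l\{I_{ag_l}(x_l)-\alpha\}\le1.$$
It describes a vertex that shares about $x_l\log n$ out-neighbors with a witness in $V_{g_l}$. For any list, define
$$\Psi_b(\chi,t)=\min\Big\{\sum_lI_{bg_l}(y_l):\ |x_l-y_l|\le t\text{ for all }l\Big\},$$
$$T_{ab}(\chi)=\min\{t\ge\tau_{ab}:\Psi_b(\chi,t)\le\beta\}.$$
Thus $T_{ab}(\chi)\log n$ is the radius at which community $b$ can fill the neighborhood of such a vertex. The decisive quantity is
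$$\Gamma=\inf\{T_{ab}(\chi)-T_{aa}(\chi):\ a\ne b,\ \chi\text{ a pattern for }a\}.$$
Lemma 4 shows that patterns of bounded length suffice, so this is a finite-dimensional problem.

**Theorem 2.** *Suppose that Assumption 2 holds and $n\gamma^2/\log n\to c\in(0,\infty)$.*

*(a) If $\Gamma>0$, then w.h.p. all purities are $1-o(1)$, and KMP succeeds.*

*(b) If $\Gamma<0$, then w.h.p. some purity is $o(1)$.*

*(c) If, for some $a$ and some pattern $\chi$ for $a$, the map $b\mapsto T_{ab}(\chi)$ has a unique minimizer and it differs from $a$, then KMP fails.*

*In particular, for $K=2$, KMP succeeds if $\Gamma>0$ and fails if $\Gamma<0$.*

**Corollary 1.** *Suppose that Assumption 2 holds.*

*(a) There are $0<c_1\le c_2<\infty$, depending on $\mathbf B,\boldsymbol\rho,\alpha,\beta$, such that when $n\gamma^2/\log n\to c$, KMP fails for $0<c<c_1$ and succeeds for $c_2<c\le\infty$.*

*(b) With the standard tuning, KMP succeeds whenever*
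$$n\gamma\sum_g\rho_gB_{ag}\ \ge\ \sqrt{n\log n}\qquad\text{for every }a.$$

By part (a), any fixed positive power of $n$ landmarks gives the same order of critical degree as the full witness set. Part (b) contains no separation constant. Separation becomes the obstacle only when it vanishes with $n$, which is the case we consider next.

### 4.3 The separation threshold

Let $K=2$ and $\boldsymbol\rho=(1/2,1/2)$. Code the labels by signs $s_i=\pm1$, and let
$$P_{ij}=p(1+\delta s_is_j),\qquad 0<|\delta|\le\tfrac12,\qquad \theta=\sqrt n\,p\,\delta^2.$$
Both $p$ and $\delta$ may depend on $n$. This is the model of Section 2 with $\gamma=2p$.

**Theorem 3.** *Let $\mathcal A=[n]$ and $n^{-1/2+c_0}\le p\le n^{-c_0}$ for a fixed $c_0>0$. Suppose that*
$$\theta\,\log n\,\log(1/h)\longrightarrow\vartheta\in(0,\infty].$$

*(a) If $\vartheta>\sqrt{2/\pi}$, then KMP succeeds.*

*(b) If $\vartheta<\sqrt{2/\pi}$, then KMP fails, although w.h.p. it misclassifies only $o(n)$ vertices.*

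*(c) If $\vartheta<\infty$, then w.h.p. every neighborhood has purity $1/2+O(\log^{-2}n)$, and every row satisfies $\|\widetilde{\mathbf P}_{i\cdot}-\mathbf P_{i\cdot}\|_2\ge\{1/2-o(1)\}d^*_{\mathbf P}$.*

The constant comes from a competition between witnesses. The ordinary witnesses of a vertex together favor its own community, with log-odds about $2\theta^2\log n\log(1/h)$. A single witness whose count is near the largest off-diagonal entry of $\mathbf G$ can oppose them with log-odds $2\theta\sqrt{2/\pi}$.

### 4.4 Comparison with earlier conditions and classical thresholds

In the model of Theorem 3, the condition of Aalipur and Qin reads $\theta\gtrsim\sqrt{\log n}/p$. Separating all dissimilarities by Bernstein's inequality and a union bound would still require $\theta\gtrsim\sqrt{\log n}$. With the standard tuning, the true threshold is
$$\theta=\sqrt{8/\pi}\,(\log n)^{-2}.$$
By Theorem 3(c), no row-wise error bound combined with Lemma 1 can reach it.

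Our thresholds describe this procedure and are not information-theoretic limits. With fixed separation, other methods attain exact recovery at logarithmic degree; see Abbe, Bandeira and Hall (2016) for the undirected model. Also, the guarantee of Aalipur and Qin allows $K$ to grow, whereas ours do not.

## 5. Conclusions

Exact recovery by KMP requires neither pure neighborhoods nor consistent profile estimates. In both regimes studied here, it is lost at the few vertices that have an exceptional common-neighbor count with some witness. The results are asymptotic, and we make no finite-sample claims.

We have not settled:

(i) the boundary cases, including tied minimizers in Theorem 2(c) when $K\ge3$;

(ii) whether $\Gamma$ changes sign only once as $c$ increases;

(iii) the limits $c=0$ and $\vartheta=0$, growing $K$, and a bounded number of landmarks.

# Supplementary Material

## S1. Notation and conventions

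We condition throughout on the labels and on $\mathcal A$. We may assume that $\big||V_a|-n\rho_a\big|\le\sqrt n\log n$ and $|\mathcal A\cap V_a|=n^{\alpha+o(1)}$ for all $a$. The rows of $\mathbf A$ are then independent.

A quantity is *negligible*, written $O(n^{-\infty})$, if it is $O(n^{-D})$ for every fixed $D$. An event holds *overwhelmingly* if its complement has negligible probability. The constants $C,\epsilon>0$ may change from line to line, and $x\simeq y$ means $x=y\{1+O(n^{-\epsilon})\}$.

Let $\mathbf E=\mathbf A-\mathbf P$ and $W_{ij}=\mathbf 1\{j\in N_i\}/|N_i|$, so that $\widetilde{\mathbf P}=\mathbf W\mathbf P+\mathbf W\mathbf E$. Lei and Rinaldo (2015, Theorem 5.2) show that the centered adjacency matrix of an $n$-vertex graph with independent edges of probability at most $\gamma\ge\log n/n$ has spectral norm $O(\sqrt{n\gamma})$ w.h.p. Applying this to the bipartite graph with biadjacency matrix $\mathbf A$ gives, w.h.p.,
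$$\|\mathbf E\|\le C\sqrt{n\gamma},\qquad \|\mathbf W\mathbf E\|_{2\to\infty}\le\frac{\|\mathbf E\|}{\min_i|N_i|^{1/2}}\le C\sqrt{\gamma/h}.\tag{1}$$

## S2. Proofs

### S2.1 Auxiliary lemmas for Theorem 1

In this subsection and the next, $\lambda\ge c_0\log n$ and $\gamma\le n^{-c_0}$. Call a collection of rows *regular* if, for all $b$, all $u$ in the collection, and all $u'\ne u$ in it,
$$\Big|\gamma\sum_j A_{uj}B_{bZ_j}-\mu_{Z_ub}\Big|\le\sqrt{\lambda\gamma}\,\log^2n,\qquad G_{uu'}\le\lambda\log^2n.$$
By Bernstein's inequality, the collection of all rows is regular overwhelmingly. A regular row has $O(n\gamma)$ nonzero entries.

**Lemma 2** (Relative Poisson approximation). *Fix $r$. Condition on regular rows $u_1,\dots,u_r$, and let $v$ be another vertex. Let $Y_l\sim\operatorname{Poi}(\mu_l)$ be independent, where $\mu_l=\mu_{Z_{u_l}Z_v}$. Uniformly over $\Omega\subseteq\mathbb Z^r$,*
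$$\mathbb P\{(G_{u_lv})_l\in\Omega\}=\{1+O(\gamma^{1/3})\}\,\mathbb P\{(Y_l)_l\in\Omega\}+O(n^{-\infty}).$$
*The same holds for coordinates $2,\dots,r$ conditionally on $G_{u_1v}=x$, provided that $\mathbb P(Y_1=x)\ge n^{-4}$.*

*Proof.* We have $\mu_l\asymp\lambda$. By Bernstein's inequality, both vectors lie overwhelmingly in the box $|x_l-\mu_l|\le\sqrt\lambda\log n$. It suffices to compare their masses at a nonnegative integer point $\mathbf x$ of this box.

Let $p_j=\mathbb P(A_{vj}=1)\le\gamma$ and $D_j=\{l:A_{u_lj}=1\}$. Write $w^D=\prod_{l\in D}w_l$. The generating function of $(G_{u_lv})_l$ is
$$F(\mathbf w)=\prod_j\{1+p_j(w^{D_j}-1)\}.$$
Put $x_l'=\max(x_l,1)$ and $w_l=(x_l'/\mu_l)e^{\mathrm i\phi_l}$ with $|\phi_l|\le\pi$. Then $|w_l|\le C\log n$, so $p_j(w^{D_j}-1)=o(1)$, and
$$\Big|w^D-1-\sum_{l\in D}(w_l-1)\Big|\le(\log n)^C\sum_{l\ne l'\in D}|w_l-1||w_{l'}-1|.$$
Expanding the logarithm and using regularity gives $\log F=\sum_l\mu_l(w_l-1)+\mathcal E$, where
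$$|\mathcal E|\le(\log n)^C\sum_l\big\{\sqrt{\lambda\gamma}\,|w_l-1|+\lambda\gamma\,|w_l-1|^2\big\}.$$
The first term covers the error in the means. The second covers the overlaps of the rows and the quadratic remainder of the logarithm.

In the box, $\lambda|w_l-1|^2\le C\log^2n\,(1+x_l'\phi_l^2)$. Hence $|\mathcal E|\le\gamma^{1/3}(1+\sum_lx_l'\phi_l^2)$ for large $n$. By Cauchy's formula, the two masses differ by at most
$$\prod_le^{x_l'-\mu_l}\Big(\frac{\mu_l}{x_l'}\Big)^{x_l}\int_{[-\pi,\pi]^r}|\mathcal E|\,e^{|\mathcal E|-\sum_lx_l'(1-\cos\phi_l)}\,d\boldsymbol\phi .$$
Since $1-\cos\phi\ge2\phi^2/\pi^2$, the integral is $O(\gamma^{1/3}\prod_l(x_l')^{-1/2})$. By Stirling's formula, the difference is $O(\gamma^{1/3})\prod_l\mathbb P(Y_l=x_l)$. The conditional statement follows by division. ∎

**Lemma 3** (Occurrence of rare counts). *Fix $a,g_1,\dots,g_r$. For sets $\Omega_l\subseteq\mathbb Z$, put*
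$$e_l=|\mathcal A\cap V_{g_l}|\;\mathbb P\{\operatorname{Poi}(\mu_{ag_l})\in\Omega_l\}.$$
*Suppose that all $e_l\le1$ and $n\prod_le_l\to\infty$. Then w.h.p. at least $C^{-1}n\prod_le_l$ vertices $i\in V_a$ have distinct witnesses $k_l\in V_{g_l}\setminus\{i\}$ with $G_{ik_l}\in\Omega_l$ for all $l$.*

*Proof.* Choose disjoint sets $U_0\subseteq V_a$ and $U_l\subseteq\mathcal A\cap V_{g_l}$, each a fixed positive fraction of the set containing it. Condition on regular rows for $U_1\cup\dots\cup U_r$. For $i\in U_0$, let
$$Q_i=\prod_l\#\{k\in U_l:G_{ik}\in\Omega_l\}.$$
Lemma 2, in dimension at most $2r$, gives $\mathbb EQ_i\asymp\prod_le_l$ and $\mathbb EQ_i^2\le C\prod_l(e_l+e_l^2)$. Therefore $\mathbb P(Q_i>0)\ge C^{-1}\prod_le_l$. The $Q_i$ are conditionally independent, so Chebyshev's inequality completes the proof. ∎

### S2.2 Proof of Theorem 1

By Lemma 2, w.h.p. the Poisson$(\mu_{Z_iZ_k})$ mass at $G_{ik}$ is at least $n^{-4}$ for all $i\ne k$. Indeed, each pair violates this with probability $O(n^{-3})$.

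It suffices to treat integer $t$. Fix $i,b,t$, and condition on row $i$ and on $(G_{ik})_{k\ne i}$, with values consistent with this event and with regularity. All $\kappa_k$ are now constants, and the other rows remain independent. Each has density at most $2n^4$ with respect to its original law. Every regularity condition involves at most two rows, so regularity still holds overwhelmingly. We use the conditional form of Lemma 2, with $u_1=i$.

**Part (a).** Given a regular row $j\in V_b$, the witnesses act independently. Witness $k$ rejects $j$ with probability $\{1+o(1)\}\kappa_k+O(n^{-\infty})$. Hence $j$ escapes rejection with probability at most
$$\exp\{-(1-o(1))(\kappa-1)\}+O(n^{-\infty})\le n^{-4}.$$
A union bound over $i,j,t$ proves (a).

**Part (b).** If $\kappa\ge5\log n$, then $\Pi\le n^{-5}$ and (a) applies. Assume that $\kappa<5\log n$. Put
$$H=\{k:\kappa_k>n^{-\epsilon_0}\},\qquad\Pi_H=\prod_{k\in H}(1-\kappa_k).$$
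Split $V_b\setminus(H\cup\{i\})$ into $\lceil n^{1/10}\rceil$ blocks, placing each vertex in a block whose current sum of $\kappa_k$ is smallest. Every block $J$ then satisfies
$$\kappa(J):=\sum_{k\in J}\kappa_k\le5n^{-1/10}\log n+n^{-\epsilon_0}\le n^{-\epsilon}.$$
Fix a block $J$. We count its unrejected members in two stages.

*Witnesses in $H\cup J$.* Let $R\subseteq J$ be the set of vertices that none of these witnesses rejects. Condition on regular rows for $H$. The members of $J$ pass all witnesses in $H$ independently, each with probability $\{1+O(\gamma^{1/3})\}\Pi_H+O(n^{-\infty})$.

Next expose the rows of $J$ in increasing order. As long as the exposed rows are regular, Lemma 2 bounds by $2\Pi_H\kappa(J)+O(n^{-\infty})$ the conditional probability that the next vertex passes $H$ and is rejected by an earlier member of $J$. Up to a negligible event, the number of such vertices is therefore dominated by a binomial variable. Exposure in decreasing order gives the same bound for rejection by a later member. Bernstein's inequality yields, overwhelmingly,
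$$|R|=|J|\,\Pi_H\{1+O(n^{-\epsilon})\}+O(n^{1/10}).\tag{2}$$

*The remaining witnesses.* Condition also on regular rows for $J$. From here on, $k$ ranges over $\mathcal A\setminus(H\cup J\cup\{i\})$. Let $S$ count the members of $R$ rejected by no such $k$, and let $S_k$ count those rejected by $k$ alone. Put $\Pi'=\prod_k(1-\kappa_k)$ and $\bar S=|R|\Pi'$.

Fix an integer $\nu$ and distinct $j_1,\dots,j_\nu\in R$. By Lemma 2, witness $k$ rejects all of a prescribed set of $e$ of them with probability at most $2\kappa_k^e+O(n^{-\infty})$. Applying the lemma to the event that it rejects at least one, we see that it rejects none with probability
$$(1-\kappa_k)^\nu\exp\{O(\gamma^{1/3}\kappa_k)+O(n^{-\infty})\}.$$
The witnesses are independent and $\gamma^{1/3}\kappa=O(n^{-\epsilon})$. Taking $\nu=1$ gives $\mathbb ES\simeq\bar S$.

For any $k_1,\dots,k_\nu$, with repetitions allowed, the same estimates show that the probability that each $j_l$ is rejected by $k_l$ alone is at most $C_\nu\prod_l(\Pi'\kappa_{k_l})+O(n^{-\infty})$. Summing bounds the factorial moments of $S_k$ and of $\sum_kS_k$. In terms of $L^\nu$ norms,
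$$\|S_k\|_\nu\le C_\nu(1+\bar Sn^{-\epsilon_0}),\qquad\Big\|\sum_kS_k\Big\|_\nu\le C_\nu(1+\bar S\log n).\tag{3}$$

Let $(\mathcal F_k)$ be the filtration that exposes these witnesses in order. Since $S+S_k$ does not depend on row $k$, the Doob martingale of $S$ has differences $\mathbb E(S_k\mid\mathcal F_{k-1})-\mathbb E(S_k\mid\mathcal F_k)$.

We use two classical inequalities, valid for $1<\nu<\infty$. The $L^\nu$ norm of a centered martingale is at most $C_\nu$ times that of its square function (Burkholder, 1966). For any filtration and any variables $Q_k$,
$$\Big\|\Big\{\sum_k\mathbb E(Q_k\mid\mathcal F_k)^2\Big\}^{1/2}\Big\|_\nu\le C_\nu\Big\|\Big(\sum_kQ_k^2\Big)^{1/2}\Big\|_\nu$$
(Stein, 1970). Combining them with $\sum_kS_k^2\le\max_kS_k\cdot\sum_kS_k$, the Cauchy–Schwarz inequality and (3) gives
$$\|S-\mathbb ES\|_\nu\le C_\nu\big\|\max_kS_k\big\|_\nu^{1/2}\Big\|\sum_kS_k\Big\|_\nu^{1/2}\le C_\nu n^{1/\nu}\{(1+\bar S)(1+\bar Sn^{-\epsilon_0})\}^{1/2}.$$
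Apply Markov's inequality with $\nu$ arbitrarily large, treating $\bar S\ge n^{1/20}$ and $\bar S<n^{1/20}$ separately. Overwhelmingly,
$$S=\bar S\{1+O(n^{-\epsilon})\}+O(n^{1/10}).\tag{4}$$

Finally, $\Pi_H\Pi'\simeq\Pi$ because $\kappa(J)\le n^{-\epsilon}$. Combine (2) and (4), sum over the blocks, and note that $H$ contains at most $r$ further candidates. A union bound over $i,b,t$ proves (b). ∎

### S2.3 Auxiliary lemmas for Theorem 2

We work under the hypotheses of Theorem 2. The function $(m,x)\mapsto I_m(x)$ is convex and homogeneous, so for $w>0$,
$$I_{m+w}(x+w)\le I_m(x),\qquad I_{wm}(wx)=wI_m(x).\tag{5}$$

**Lemma 4** (Properties of the radii).

*(a) $\tau_{aa}<\tau_{ab}$ for $b\ne a$.*

*(b) There is $\zeta>0$ such that, for all $a,b,g$, the bound $I_{ag}(x)\le\alpha+\zeta$ implies $|x-m_{bg}|\le\tau_{ab}-\zeta$.*

*(c) $T_{ab}(\chi)$ is $1$-Lipschitz in $(x_l)$ for the maximum norm. It is unchanged when entries with $I_{ag_l}(x_l)\le\alpha+\zeta$ are deleted.*

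*Proof.* (a) By (5), the maximum defining $\tau_{aa}$ is attained at every $g$ that maximizes $m_{ag}$. Take $g$ from Assumption 2 and a maximizing pair $x>y$. Write $m=m_{ag}$ and $m'=m_{bg}$.

If $m'>m$, give community $a$ the value $y$ and community $b$ the value $x+m'-m$. By (5), this pair is feasible for $\tau_{ab}$, and its gap is larger. If $m'<m$, give them $x$ and $ym'/m$. The pair is again feasible, and its gap is larger unless $y=0$. In that case the constraint has become strict, so $x$ can be increased.

(b) If $I_{ag}(x)\le\alpha$, the pair $(x,m_{bg})$ is feasible for $\tau_{ab}$. Move its second coordinate away from $x$ by a small $\eta$, which costs $O(\eta^2)$. By convexity, moving $x$ toward $m_{ag}$ by $O(\eta^2)$ restores feasibility. The gap has increased, so $|x-m_{bg}|<\tau_{ab}$. Compactness of the sublevel sets gives $\zeta$.

(c) $T_{ab}(\chi)$ is the larger of $\tau_{ab}$ and the maximum-norm distance from $(x_l)$ to $\{\mathbf y:\sum_lI_{bg_l}(y_l)\le\beta\}$. This gives the first claim. By (b), for $t\ge\tau_{ab}$ a deleted entry can be matched by $y_l=m_{bg_l}$ at no cost. ∎

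For a vertex $i$, define
$$H_i=\{k\in\mathcal A\setminus\{i\}:I_{Z_iZ_k}(G_{ik}/\log n)>\alpha+\zeta\},\qquad\chi_i=\big((Z_k,G_{ik}/\log n)\big)_{k\in H_i}.$$

**Lemma 5** (Selection rule). *W.h.p., $\max_i\operatorname{cost}(\chi_i)\le1+o(1)$, and $H_i$ is empty for all but $o(n)$ vertices. Moreover, for each fixed $\eta>0$, w.h.p. and uniformly in $a$, $b$ and $i\in V_a$,*
$$T_{ab}(\chi_i)\ge\min_{b'}T_{ab'}(\chi_i)+2\eta\quad\Longrightarrow\quad|N_i\cap V_b|=o(|N_i|).$$

*Proof.* W.h.p. all off-diagonal entries of $\mathbf G$ are at most $C\log n$, and we count only such values. Given a regular row $i\in V_a$, the $G_{ik}$ are independent. Lemma 2 and Stirling's formula give, uniformly over these integer values,
$$\mathbb P(G_{ik}=x\log n)=n^{-I_{aZ_k}(x)+o(1)}.\tag{6}$$
For fixed $r$ and $u$, the expected number of tuples $(i,k_1,\dots,k_r)$ with distinct $k_l\in H_i$ and total cost at least $u$ is therefore at most $n^{1-u+o(1)}$. Each entry costs more than $\zeta$, so a list of cost at least $u$ contains such a tuple with $r\le\lceil u/\zeta\rceil$. Taking any $u>1$, and then $u=\zeta$, proves the first two claims. In particular, $|H_i|\le2/\zeta$ for all $i$.

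We may take $\eta$ small. Write $\tau=\tau_{ab}$, $T=T_{ab}(\chi_i)$, $\Psi(t)=\Psi_b(\chi_i,t)$ and $X(t)=X_{ib}(t\log n)$.

*Radii below $\tau$.* Let $t=\tau-\eta/4$. By convexity there are $g,x,y$ with $|x-y|>t$ and $I_{ag}(x)+I_{bg}(y)<\alpha$. Given row $i$, the $\kappa_k$ are independent variables in $[0,1]$, and by (6) their sum has mean at least $n^\epsilon$. Thus $\kappa\ge5\log n$ overwhelmingly. Theorem 1(a) gives
$$X(\tau-\eta/4)=0.\tag{7}$$

*Radii above $\tau$.* Let $t=\tau+\eta/4$. The minimum of $I_{ag}(x)+I_{bg}(y)$ over $g$ and $|x-y|\ge t$ exceeds $\alpha$, so $\kappa$ has mean at most $n^{-\epsilon}$. For $k\notin H_i$, Lemma 4(b) and the Poisson tail bound give $\kappa_k\le n^{-\epsilon_0}$ for a fixed $\epsilon_0>0$. By Bernstein's inequality, $\sum_{k\notin H_i}\kappa_k\le1$ overwhelmingly. Both bounds persist for larger $t$.

By Stirling's formula, the witnesses in $H_i$ contribute the factor $n^{-\Psi(t)+o(1)}$ to $\Pi$. Theorem 1(b) therefore gives, uniformly for bounded $t\ge\tau+\eta/4$,
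$$X(t)=n^{1-\Psi(t)+o(1)}+O(n^{1/5}).\tag{8}$$

*The quantile.* The function $\Psi$ is convex, and it vanishes for $t\ge C$. Hence $\Psi(T+\eta)\le\beta(1-\eta/C)$. If $T>\tau+\eta/2$, then $\Psi(T)=\beta$, and convexity gives $\Psi(T-\eta/4)\ge\beta\{1+\eta/(4C)\}$. If instead $T\le\tau+\eta/2$, then $X(T-\eta)=0$ by (7). Since $1-\beta>1/5$, in both cases there is a fixed $\eta'>0$ with
$$X(T-\eta)\le n^{1-\beta-\eta'},\qquad X(T+\eta)\ge n^{1-\beta+\eta'}.$$
The second bound shows that $q_i\le\{\min_{b'}T_{ab'}(\chi_i)+\eta\}\log n$. The first bound and $|N_i|\ge n^{1-\beta+o(1)}$ then give the implication. ∎

### S2.4 Proof of Theorem 2

Let $\mathbf P_{(b)}$ denote the common row of $\mathbf P$ in community $b$. Assumption 2 makes these rows distinct, and their mutual distances are of order $\gamma\sqrt n$. Since $n\gamma h\ge\sqrt\lambda\to\infty$, (1) gives, uniformly in $i$,
$$\Big\|\widetilde{\mathbf P}_{i\cdot}-\sum_b\frac{|N_i\cap V_b|}{|N_i|}\,\mathbf P_{(b)}\Big\|_2=o(\gamma\sqrt n).\tag{9}$$

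(a) Let $i\in V_a$. By Lemma 5 and convexity, moving the entries of $\chi_i$ toward their means by $o(1)$ produces a pattern. Lemma 4(c) then gives $T_{ab}(\chi_i)\ge T_{aa}(\chi_i)+\Gamma-o(1)$ for all $b\ne a$. By Lemma 5, all purities are $1-o(1)$. Now apply (9) and Lemma 1.

(b) Take $a$, $b$ and a pattern $\chi$ with $T_{ab}(\chi)<T_{aa}(\chi)$. Move its entries slightly toward their means, and delete those with $I_{ag_l}(x_l)\le\alpha+\zeta$. By Lemma 4(c), all strict inequalities among the $T_{ab'}(\chi)$ are preserved. The new pattern has cost $u<1$, and it is nonempty by Lemma 4(a).

Apply Lemma 3 with $\Omega_l=\{\lfloor x_l\log n\rfloor\}$. W.h.p. at least $n^{1-u-o(1)}$ vertices of $V_a$ have these counts. By (6), the expected number that also have a further member of $H_i$ is at most $n^{1-u-\zeta+o(1)}$. So w.h.p. some $i\in V_a$ has $\chi_i$ equal to $\chi$ up to $o(1)$ errors in the $x_l$. By Lemma 5, its purity is $o(1)$.

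(c) Apply the construction in (b) to the given pattern, whose unique minimizer is $b\ne a$. By Lemma 5 and (9), the resulting row $\widetilde{\mathbf P}_{i\cdot}$ lies within $o(\gamma\sqrt n)$ of $\mathbf P_{(b)}$.

All but $o(n)$ vertices have an empty list, and these have purity $1-o(1)$ by Lemmas 4(a) and 5. By (9), the mean of the smoothed rows in each $V_g$ lies within $o(\gamma\sqrt n)$ of $\mathbf P_{(g)}$. Row $i$ is thus strictly closer to the mean of $V_b$ than to the mean of its own community. Reassigning it lowers the objective, so the true partition is not a minimizer. ∎

### S2.5 Proof of Corollary 1

**Part (a).** Let $U_m(u)$ be the solution $x>m$ of $I_m(x)=u$. By (5), it is strictly increasing in $m$. If $m\asymp c\to0$ and $u>0$ is fixed, then $U_m(u)\sim u/\log(1/c)$.

Choose $b$ to maximize $M_{bb}$. Then $M_{b'b}<M_{bb}$ for all $b'\ne b$. Take $a\ne b$ and the one-entry pattern $\chi=((b,x))$ with $x=U_{m_{ab}}(1+\alpha)$. For every $b'$, as $c\to0$,
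$$x-U_{m_{b'b}}(\beta)\sim\frac{1+\alpha-\beta}{\log(1/c)},\qquad\tau_{ab'}\le\frac{\alpha+o(1)}{\log(1/c)}.$$
For small $c$, therefore, $T_{ab'}(\chi)=x-U_{m_{b'b}}(\beta)$. This is uniquely minimized at $b'=b$, and Theorem 2(c) applies.

As $c\to\infty$, the bound $I_{ag}(x)\le2$ implies $|x-m_{ag}|=O(\sqrt c)$. Hence $T_{aa}(\chi)=O(\sqrt c)$ uniformly over patterns, while $\tau_{ab}\ge c\max_g|M_{ag}-M_{bg}|$. So $\Gamma>0$ for large $c$.

If $c=\infty$, Bernstein's inequality gives $G_{ik}=\mu_{Z_iZ_k}+o(\lambda)$ for all $i\ne k$ w.h.p. Dissimilarities are then $o(\lambda)$ within communities and of order $\lambda$ between them. All neighborhoods are pure, and (1) and Lemma 1 apply.

**Part (b).** By passing to subsequences and using (a), we may assume that $\lambda/\log n\to c<\infty$. Fix $a$ and put $m=\max_gm_{ag}$. The degree condition and Jensen's inequality give $m\ge m_{aa}\ge1$. For $\phi>0$,
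$$I_m(me^\phi)+I_m(me^{-\phi})=2m(\phi\sinh\phi-\cosh\phi+1)\le m(2\phi\sinh\phi-\phi^2)\le m\sinh^2\phi.$$
Taking $\sinh\phi=m^{-1/2}$ shows that $\tau_{aa}\ge2\sqrt m$.

Consider a pattern entry $(g,x)$, with $m'=m_{ag}$ and $I_{m'}(x)=1+w$ for some $w\in[0,1]$. We use the standard bounds (Boucheron, Lugosi and Massart, 2013, Chapter 2), for $v\ge0$:
$$I_{m'}(m'+v)\le\frac{v^2}{2m'},\qquad I_{m'}(m'-v)\ge\frac{v^2}{2m'},\qquad U_{m'}(u)\le m'+\sqrt{2m'u}+\frac u3.$$
If $x<m'$, take $y=m'$, so that $|x-y|\le2\sqrt m$. If $x>m'$, take $y=m'+\sqrt{m'w}$, so that
$$0\le x-y\le\sqrt m\Big\{\sqrt{2(1+w)}-\sqrt w+\frac{1+w}3\Big\}\le2\sqrt m.$$
The last step uses $\sqrt{1+w}\le1+w/2$ and $\sqrt w\ge w$.

In both cases $I_{m'}(y)\le w/2$. Summing over the entries gives $\Psi_a(\chi,\tau_{aa})\le1/2=\beta$. Thus $T_{aa}(\chi)=\tau_{aa}$ for every pattern, and $\Gamma>0$ by Lemma 4(a). ∎

### S2.6 Proof of Theorem 3

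Put $\sigma=p\sqrt n\ge n^{c_0}$, $L=\log(1/h)$ and $\theta_0=(\log n)^{-1/4}$. Then $\mu_{Z_iZ_k}=\sigma^2+\sigma\theta s_is_k$. Define
$$\xi_{ik}=(G_{ik}-\mu_{Z_iZ_k})/\sigma.$$
By passing to subsequences, we may treat the ranges $\theta\le\theta_0$, $\theta_0<\theta\le\log n$ and $\theta>\log n$ separately.

If $\theta>\log n$, the Bernstein bound $\max_{i\ne k}|\xi_{ik}|\le C\sqrt{\log n}$ makes all neighborhoods pure. Since $d^*_{\mathbf P}=2p|\delta|\sqrt n$, (1) gives
$$\|\widetilde{\mathbf P}-\mathbf P\|_{2\to\infty}^2/(d^*_{\mathbf P})^2\le C/(h\sqrt n\,\theta)\to0,$$
and Lemma 1 applies. Assume from now on that $\theta\le\log n$.

**Step 1: expected numbers of rejections.** Let $\mathcal N$ be standard normal, with density $\varphi$ and distribution function $\Phi$. For either Poisson mean $\mu$, Stirling's formula shows that the mass at an integer $\mu+\sigma x$ is $\simeq\varphi(x)/\sigma$, uniformly for $|x|\le\log^2n$. By Lemma 2, the same approximation holds for $G_{ik}$ given a regular row $i$, up to a negligible additive error.

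Consider the radius $\sigma t$, with $1\le t\le3\sqrt{\log n}$. Superscripts $+$ and $-$ refer to candidates in the community of $i$ and in the other community. With $\xi_{ik}$ held fixed,
$$\kappa_k^+\simeq\mathbb P(|\xi_{ik}+\mathcal N|>t),\qquad\kappa_k^-\simeq\mathbb P(|\xi_{ik}+2\theta s_is_k+\mathcal N|>t).$$
Given row $i$, the sums $\kappa^\pm$ have independent terms and means $\simeq\Lambda^\pm(t)$, where
$$\Lambda^+(t)=n\,\mathbb P(|\sqrt2\,\mathcal N|>t),\qquad\Lambda^-(t)=n\,\mathbb P(|2\theta+\sqrt2\,\mathcal N|>t)\ge\Lambda^+(t).$$
Define $t_1<t_2$ by $\Lambda^+(t_1)=L+5$ and $\Lambda^+(t_2)=L-5$. On $[t_1,t_2]$ we have $t=2\sqrt{\log n}+o(1)$. A Gaussian change of measure gives
$$\frac{\Lambda^-(t)}{\Lambda^+(t)}=e^{-\theta^2}\,\mathbb E\{\cosh(\sqrt2\,\theta\mathcal N)\mid\mathcal N>t/\sqrt2\}.$$

Suppose that $\theta\le\theta_0$. The overshoot $\mathcal N-t/\sqrt2$ is stochastically smaller than an exponential variable with mean $\sqrt2/t$. The logarithmic derivative of $x\mapsto\cosh(\sqrt2\theta x)-1$ is at most $\sqrt2\theta+2/x$, which is $o(1)$ for $x\ge\sqrt{\log n}$. Hence, uniformly on $[t_1,t_2]$,
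$$\Lambda^-(t)-\Lambda^+(t)=\{1+o(1)\}\bar\ell,\qquad\bar\ell:=L\{\cosh(2\theta\sqrt{\log n})-1\}\ge2\theta^2L\log n.\tag{10}$$
The factor $e^{-\theta^2}$ is absorbed because $L\theta^2=o(\bar\ell)$. In this range $\Lambda^-=n^{o(1)}$. If $\vartheta<\infty$, then $\bar\ell\sim2\theta\vartheta$.

At $\theta=\theta_0$ we have $\bar\ell/\log n\to\infty$, and $\Lambda^-$ increases with $\theta$. For $\theta>\theta_0$, Chernoff's bound and Theorem 1(a) therefore give $X_i^-(\sigma t_2)=0$ for all $i$ w.h.p.

**Step 2: exceptional witnesses.** Now let $H_i=\{k\ne i:|\xi_{ik}|>1.9\sqrt{\log n}\}$. Given a regular row $i$, each $k$ belongs to $H_i$ independently, with probability at most $n^{-1.8}$. Also $n^2\{1-\Phi(2\sqrt{\log n})\}\to0$. Thus w.h.p.
$$\max_i|H_i|\le1,\qquad\#\{i:H_i\ne\emptyset\}=o(n),\qquad\max_{i\ne k}|\xi_{ik}|\le2\sqrt{\log n}.$$
On the other hand, $n^2\{1-\Phi(2\sqrt{\log n}-\theta_0)\}\to\infty$. By Lemma 3, w.h.p. there is a pair $(i_*,k_*)$ with
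$$s_{i_*}s_{k_*}=-1,\qquad\xi_{i_*k_*}=2\sqrt{\log n}-o(1).\tag{11}$$

In the rest of this step, statements with superscript $-$ concern the range $\theta\le\theta_0$. For $t\in[t_1,t_2]$ and $k\notin H_i$, we have $\kappa_k^\pm\le n^{-1/300}$. Omitting $H_i$ changes the mean of $\kappa^\pm$ by at most $n^{-0.8}$. Bernstein's inequality, with a union bound over $i$ and $\lfloor\sigma t\rfloor$, gives
$$\sum_{k\notin H_i}\kappa_k^\pm=\Lambda^\pm(t)+O(n^{-\epsilon}),\qquad\text{so}\qquad\prod_{k\notin H_i}(1-\kappa_k^\pm)\simeq e^{-\Lambda^\pm(t)}.$$
If $H_i=\{k\}$, put $y_i=t-|\xi_{ik}|\ge-o(1)$ and $\varsigma_i=s_is_k\operatorname{sign}(\xi_{ik})$. Then
$$1-\kappa_k^+\simeq\Phi(y_i),\qquad1-\kappa_k^-\simeq\Phi(y_i-2\theta\varsigma_i).$$
If $H_i$ is empty, put $y_i=\infty$ and $\varsigma_i=1$. Theorem 1(b) yields, up to additive errors $O(n^{1/5})$,
$$X_i^+(\sigma t)\simeq\frac n2e^{-\Lambda^+(t)}\Phi(y_i),\qquad X_i^-(\sigma t)\simeq\frac n2e^{-\Lambda^-(t)}\Phi(y_i-2\theta\varsigma_i).\tag{12}$$

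**Step 3: the bias of each neighborhood.** The factors $\Phi$ in (12) lie in $[1/3,1]$. In both ranges of $\theta$, the total $X_i^++X_i^-$ is therefore below $nh/2$ at $t_1$, and between $2nh$ and $Cnh$ at $t_2$. Hence $q_i/\sigma\in[t_1,t_2]$ for all $i$.

Since $d$ is symmetric, it follows that each vertex belongs to at most $Cnh$ neighborhoods. The row and column sums of $\mathbf W$ are thus bounded, and
$$\|\mathbf W\|\le C.\tag{13}$$

Let $u_i=|N_i|^{-1}\sum_{j\in N_i}s_j$, so that the purity of $N_i$ is $(1+s_iu_i)/2$. If $\theta>\theta_0$, then $u_i=s_i$ for all $i$, and we put $\bar u=1$.

If $\theta\le\theta_0$, put $\bar u=\tanh(\bar\ell/2)$. Evaluating (12) at $t=q_i/\sigma$ and using (10) gives
$$s_iu_i=\tanh(\ell_i/2)+O(n^{-\epsilon}),\qquad\ell_i=\{1+o(1)\}\bar\ell+\log\frac{\Phi(y_i)}{\Phi(y_i-2\theta\varsigma_i)}.$$
The ratio $\varphi/\Phi$ is decreasing and equals $\sqrt{2/\pi}$ at zero. The last term therefore has absolute value at most $2\theta\{\sqrt{2/\pi}+o(1)\}$. It vanishes when $H_i$ is empty. At the vertex $i_*$ of (11), $y_{i_*}=o(1)$ and $\varsigma_{i_*}=-1$, so it equals $-2\theta\{\sqrt{2/\pi}+o(1)\}$.

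By (10), $\bar\ell\ge2\theta\cdot\theta L\log n$, where $\theta L\log n\to\vartheta$. Using the concavity of $\tanh$ on $[0,\infty)$, we obtain in both ranges
$$\bar u\ge C^{-1}\log^{-2}n,\qquad\max_i|u_i|\le C\bar u,\qquad\|\mathbf u-\bar u\mathbf s\|_2=o(\bar u\sqrt n),\tag{14}$$
together with
$$\min_is_iu_i\ge\bar u/C\quad\text{if }\vartheta>\sqrt{2/\pi},\qquad s_{i_*}u_{i_*}\le-\bar u/C\quad\text{if }\vartheta<\sqrt{2/\pi}.\tag{15}$$

**Step 4: the clustering.** Put $\mathbf e=\mathbf s/\sqrt n$ and $\mathbf F=\mathbf W\mathbf E/(p\delta\sqrt n)$. The $K$-means partition is unchanged if the smoothed rows are replaced by
$$\mathbf v_i=\frac{\widetilde{\mathbf P}_{i\cdot}-p\mathbf 1}{p\delta\sqrt n}=u_i\mathbf e+\mathbf F_{i\cdot}.$$
We have $np\delta^2=\theta\sqrt n\ge n^{1/2-o(1)}$. Bernstein's inequality gives $\|\mathbf E\mathbf s\|_\infty\le C\sqrt{np\log n}$ w.h.p. Together with (1) and (13), these bounds yield
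$$\|\mathbf F\|\le n^{1/4+o(1)},\qquad\max_i\|\mathbf F_{i\cdot}\|_2\le n^{o(1)},\qquad\max_i|\langle\mathbf F_{i\cdot},\mathbf e\rangle|\le n^{-1/4+o(1)}.\tag{16}$$

To a partition into two clusters, associate a unit vector $\mathbf x\perp\mathbf 1$ that is constant on each cluster. Minimizing the $K$-means objective means maximizing the between-cluster sum of squares, which equals $\|\sum_ix_i\mathbf v_i\|_2^2$. By (14) and (16), uniformly over partitions,
$$\Big\|\sum_ix_i\mathbf v_i\Big\|_2=\bar u\sqrt n\,\{|\langle\mathbf x,\mathbf e\rangle|+o(1)\}.$$
The true partition has $|\langle\mathbf x,\mathbf e\rangle|=1-o(1)$, so every optimal partition does too. Each optimal partition therefore differs from the truth at $o(n)$ vertices.

By (14) and (16), its centroids are
$$\mathbf c_\pm=\pm\{1+o(1)\}\bar u\,\mathbf e+\mathbf f_\pm,\qquad\|\mathbf f_\pm\|_2\le C\|\mathbf F\|/\sqrt n\le n^{-1/4+o(1)}.$$
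Using (14) and (16) once more, uniformly in $i$,
$$\|\mathbf v_i-\mathbf c_-\|_2^2-\|\mathbf v_i-\mathbf c_+\|_2^2=4\bar u\,u_i+o(\bar u^2).$$
A minimizer assigns each row to a nearest centroid. By (15), all vertices are classified correctly if $\vartheta>\sqrt{2/\pi}$, and $i_*$ is misclassified if $\vartheta<\sqrt{2/\pi}$. This proves (a) and (b).

If $\vartheta<\infty$, then $\bar u=O(\log^{-2}n)$, and (14) gives the purity claim in (c). In the coordinates of Step 4, the true row is $s_i\mathbf e$ and the separation is $2$. Since $\langle\mathbf v_i,\mathbf e\rangle=o(1)$ for all $i$, we have $\|\mathbf v_i-s_i\mathbf e\|_2\ge1-o(1)$. This proves the remaining claim in (c). ∎
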